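# Robust Feature Learning Beyond Multi-Index Models: When Standard Features Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-index model whose relevant and irrelevant coordinates are independent, the projection found by standard training is also optimal for prediction under $\ell_2$ attacks. We determine how far this principle extends. For smooth nondegenerate representations, linear or not, and smooth input densities, we prove a dimension-free dichotomy. Suppose the gradient Gram matrix and the weighted Laplacian of the features are asymptotically functions of the features. Then, for every bounded label generated from them, a head on the features asymptotically attains the adversarial Bayes risk. If this condition fails, every head is suboptimal already for logistic regression. In fixed dimension the condition is rigid: it forces a multi-index model with independent irrelevant coordinates. In high dimensions it admits many nonlinear representations. In particular, under Gaussian inputs, every bounded Lipschitz target built on a fixed number of degree-$m$ polynomial features has a nearly optimal robust predictor that uses a dimension-free number of features of degree at most $m$.

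## 1 Introduction

Neural networks cope with high-dimensional data by compressing it into a few features that determine the label. For two-layer networks, the theory concerns linear features, that is, multi-index models [DLS22]. For deeper networks it concerns nonlinear features, such as polynomials of the input [NDL23, WNL24, FWNL25]. In both cases, finding the features is the expensive step, and what remains is a low-dimensional regression.

Adversarial perturbations complicate this picture. A statistic that carries all the information about the label need not carry all the information needed to withstand an attack. Mousavi-Hosseini, Javanmard and Erdogdu [MJE24] found a setting where nothing is lost: the attack is Euclidean, the features are linear, and the discarded coordinates are independent of the retained ones. There, one can learn the features by standard training and make only the head robust. Their proof averages over the discarded coordinates, so it does not apply to curved features or dependent inputs. This leaves the following question.

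> *Which representations, under which input distributions, support Bayes optimal robust prediction for every label generated from them?*

We answer it for $\ell_2$ attacks, under smoothness and nondegeneracy assumptions.

- **A necessary and sufficient condition (Theorem 1).** Standard features suffice exactly when they are *closed*, meaning that their gradient Gram matrix and weighted Laplacian are functions of the features in the limit. The input attack can then be replaced by a fixed attack in feature space.

- **Rigidity (Theorem 4 and Corollary 5).** In fixed dimension, the setting of [MJE24] is the only nondegenerate one in which standard features suffice. In high dimensions, a dense linear feature of i.i.d. inputs suffices only if the inputs are Gaussian.

- **Nonlinear features (Theorems 6 and 8).** Under Gaussian inputs, a target built on polynomial features can be predicted nearly optimally under attack from a dimension-free number of features, with no increase in degree. When the Hermite components of the features are asymptotically Gaussian, it is enough to split the standard features by degree. The additional sample cost is then independent of the dimension.

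### 1.1 Related Works

**Representations for Robust Learning.** The closest result is Theorem 1 of [MJE24]. That paper also shows that its conclusion can fail for linear predictors on correlated Gaussian inputs. Low-dimensional data are studied in [DHHR20, JM24]. The works [ACCV19, ZZE20] study representations that are themselves hard to perturb, and [IST+19] introduced the distinction between robust and non-robust features. Our benchmark is different: we compare the best head on a given representation with the best of all predictors.

Recently, [LMV26] gave an agnostic learner of robust classifiers under Gaussian inputs. It needs no structure in the label, but its polynomial degree grows with the accuracy, and it controls the boundary volume up to a constant factor. We use the same device of encoding robustness by an inequality $\|\nabla u\|\le\partial_t u$ in an auxiliary variable.

**Geometric and Probabilistic Tools.** Our closedness condition is the classical condition for the image of a diffusion to be a diffusion [BGL14, LL10]. It is closely related to metric measure foliations [GKMS18]. What is new here is its equivalence with robust optimality. The role of weighted mean curvature at small budgets was identified for classification in [GM22], and it guides our lower bound. We also use Malliavin's integration by parts argument, the classification of metric fibrations of Euclidean space [GW01, SW20], the fourth moment theorem [PT05, NO08, NP12], and a decomposition of polynomials in the spirit of [DS14, HMP24].

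**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a multilinear form, and $\|\cdot\|_2$ for the $L^2$ norm under the input distribution. The class $\mathcal H_\Lambda$ consists of the $\Lambda$-Lipschitz functions with values in $[-1,1]$.

## 2 Problem Setup: Representations and Adversarial Robustness

**Statistical Model.** We consider a sequence of problems indexed by $n$, which we usually suppress. Limits and $o(1)$ terms refer to $n\to\infty$. The input $x$ has law $\mu$ on $\mathbb R^d$, with a smooth positive density $p$. The dimension $d=d_n$ is arbitrary, and a constant sequence describes a single fixed problem. A *representation* is a smooth map $\phi:\mathbb R^d\to\mathbb R^k$, where $k$ does not depend on $n$.

A *task* is a label $y\in[-1,1]$ that is conditionally independent of $x$ given $\phi(x)$. Thus $\phi$ suffices for standard prediction of every task. For a budget $\varepsilon>0$, let
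$$
\mathrm{AR}_\varepsilon(f)=\mathbb E\sup_{\|\delta\|\le\varepsilon}\big(f(x+\delta)-y\big)^2,\qquad \mathrm{AR}^*_\varepsilon=\inf_f\mathrm{AR}_\varepsilon(f).
$$
The cost of using only the standard features is
$$
\mathrm{Gap}_\varepsilon=\inf_h\mathrm{AR}_\varepsilon(h\circ\phi)-\mathrm{AR}^*_\varepsilon .
$$
Predictors $f$ and heads $h$ range over all Borel functions. By clipping, we take their values in $[-1,1]$. We call $\phi$ **robustly sufficient** if, for every $\varepsilon>0$, $\mathrm{Gap}_\varepsilon\to0$ uniformly over tasks.

**Geometry of the Features.** Define
$$
\operatorname{div}_\mu X=\operatorname{div}X+\langle\nabla\log p,X\rangle,\qquad LF=\operatorname{div}_\mu\nabla F,\qquad \Gamma_{ij}=\langle\nabla\phi_i,\nabla\phi_j\rangle .
$$
A sequence of smooth functions $F$ is *tame* if, for all $j\ge0$, $q\ge1$ and $R>0$,
$$
\sup_n\ \mathbb E\sup_{\|\delta\|\le R}\|\nabla^jF(x+\delta)\|^q<\infty .
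$$
Tameness is preserved by sums, products, the operation $\langle\nabla F,\nabla F'\rangle$, and composition with smooth functions whose derivatives grow polynomially.

Suppose $\phi$, $L\phi$ and $F_1,\dots,F_k$ are tame, and let $X=\sum_iF_i\nabla\phi_i$. Then
$$
\operatorname{div}_\mu X=\sum_i\big(\langle\nabla F_i,\nabla\phi_i\rangle+F_iL\phi_i\big)
$$
is tame. For $u$ tame, or bounded and Lipschitz, we have
$$
\mathbb E\langle\nabla u,X\rangle=-\mathbb E[u\operatorname{div}_\mu X]. \tag{1}
$$
There is no boundary term, because $uX$ and its weighted divergence are integrable. For the same reason, (1) holds for locally Lipschitz $F_i$ whose values and gradients have all moments.

## 3 A Criterion for Optimal Robust Representations

**Assumption 1.**

(a) The functions $\phi_i$ and $L\phi_i$ are tame.

(b) The triple $(\phi,\Gamma,L\phi)$ converges in law to some $(Z,\Gamma_\infty,L_\infty)$. The vector $Z$ has a positive continuous density $\nu$, and $\Gamma_\infty\succeq c_0I$ almost surely for some $c_0>0$.

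(c) For every $R$, the distance from $(\phi,\Gamma)(x+\delta)$ to the support of $(Z,\Gamma_\infty)$, maximized over $\|\delta\|\le R$, tends to zero in probability.

Given (a), convergence in law always holds along a subsequence. Part (c) excludes features that change their behavior on a region that the adversary can reach but the data do not visit. It is automatic for a fixed problem, and it follows from (b) for linear features. We assume no independence, symmetry or log-concavity.

**Definition.** The representation is **closed** if $\Gamma_\infty=A(Z)$ and $L_\infty=b(Z)$ almost surely, for some functions $A$ and $b$.

By Lemma 2 below, $A$ and $b$ can be taken smooth. Let $\operatorname{dist}$ be the Riemannian distance on $\mathbb R^k$ defined by the norms $|e|_z=(e^\top A(z)^{-1}e)^{1/2}$. The *feature-space risk* of a head is
$$
\mathrm{FR}_\varepsilon(h)=\mathbb E\sup_{\operatorname{dist}(z,\phi(x))\le\varepsilon}\big(h(z)-y\big)^2 .
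$$
We also single out $k(k+1)$ *logistic tasks*:
$$
y\in\{\pm1\},\qquad \mathbb E[y\mid x]=\tanh(\phi_i+\phi_j+\beta),\qquad i\le j,\quad \beta\in\{0,1\}. \tag{2}
$$

**Theorem 1.** *Under Assumption 1, $\phi$ is robustly sufficient if and only if it is closed. More precisely:*

*(i) Suppose $\phi$ is closed. For all $\varepsilon,\alpha>0$ there is $\Lambda$, depending only on $\varepsilon$, $\alpha$ and the limit law, such that for all large $n$ and every task,*
$$
\mathrm{AR}_\varepsilon(h\circ\phi)\le\mathrm{FR}_\varepsilon(h)+\alpha\ \text{ for all continuous heads }h,\qquad \inf_{h\in\mathcal H_\Lambda}\mathrm{FR}_\varepsilon(h)\le\mathrm{AR}^*_\varepsilon+\alpha .
$$

*(ii) Suppose $\phi$ is not closed. There are $c,\varepsilon_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$ and all large $n$, one of the tasks (2) has $\mathrm{Gap}_\varepsilon\ge c\varepsilon^2$.*

**Remark.** If the input follows the Langevin diffusion with generator $L$, the features have drift $L\phi$ and diffusion matrix $2\Gamma$. Closedness says that they obey an autonomous equation. A property of all labels and all worst-case perturbations is therefore equivalent to a property of infinitesimal random perturbations that involves no labels.

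We prove (i) here and (ii) in Appendix B. The following two lemmas are proved in Appendix A.

**Lemma 2.** *Under Assumption 1, the following hold.*

*(a) The density $\nu$ is smooth, and the law of $\phi$ converges to it in total variation. The functions $\mathbb E[\Gamma_\infty\mid Z=z]$ and $\mathbb E[L_\infty\mid Z=z]$ have smooth versions.*

*(b) If $F$ is bounded and Lipschitz, uniformly in $n$, then along a subsequence $\mathbb E[F\mid\phi]-a(\phi)\to0$ in $L^1$ for some bounded Borel $a$.*

*(c) If $F$ is tame and $\mathbb E\operatorname{Var}(F\mid\phi)\to0$, then along a subsequence $F-a(\phi)\to0$ in probability for some smooth $a$.*

*(d) If $F$ is tame, $a$ is smooth and $F-a(\phi)\to0$ in probability, then $\langle\nabla F,\nabla\phi_i\rangle-\sum_j\Gamma_{ij}\partial_ja(\phi)\to0$ in probability.*

**Lemma 3.** *Suppose $\phi$ is closed, and fix $\varepsilon>0$. Then*
$$
\omega(\eta):=\sup_{E\subset\mathbb R^k}\nu\{z:|\operatorname{dist}(z,E)-\varepsilon|\le\eta\}\longrightarrow0\quad\text{as }\eta\to0 .
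$$

**Proof of Theorem 1(i).** Fix $\eta\in(0,\varepsilon)$. For $t\ge0$, write $h_t(z)$ and $h_{-t}(z)$ for the supremum and infimum of $h$ on the $\operatorname{dist}$-ball of radius $t$ around $z$. Define $f_{\pm t}(x)$ in the same way with Euclidean balls. The worst-case loss at budget $t$ is then $\max(f_t-y,\ y-f_{-t})^2$, and likewise for $h$.

*Step 1: input attacks are feature attacks.* The support of $(Z,\Gamma_\infty)$ is the graph of $A$, and $\sup_{\|\delta\|\le\varepsilon}\|\phi(x+\delta)\|$ is tight. By Assumption 1(c), with probability $1-o(1)$ we have $\Gamma\preceq(1+\eta/\varepsilon)^2A(\phi)$ on the whole ball of radius $\varepsilon$ around $x$. On this event, each path $s\mapsto\phi(x+s\delta)$, $0\le s\le1$, has Riemannian length at most $\varepsilon+\eta$. Hence, uniformly over continuous heads and tasks,
$$
\mathrm{AR}_\varepsilon(h\circ\phi)\le\mathrm{FR}_{\varepsilon+\eta}(h)+o(1). \tag{3}
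$$

*Step 2: small changes of budget are harmless.* If $h_{\varepsilon-\eta}(z)\le s<h_{\varepsilon+\eta}(z)$, then the distance from $z$ to $\{h>s\}$ is within $\eta$ of $\varepsilon$. Integrating over $s\in[-1,1]$ gives $\int(h_{\varepsilon+\eta}-h_{\varepsilon-\eta})\,d\nu\le2\omega(\eta)$. The same bound holds for the infima. The loss is $4$-Lipschitz in each of the two extremes, so Lemma 2(a) gives, again uniformly,
$$
\mathrm{FR}_{\varepsilon+\eta}(h)\le\mathrm{FR}_{\varepsilon-\eta}(h)+16\,\omega(\eta)+o(1). \tag{4}
$$

*Step 3: every predictor yields a head.* Let $\Lambda=1/(\eta\sqrt{c_0})$. We claim that, uniformly over tasks,
$$
\inf_{h\in\mathcal H_\Lambda}\mathrm{FR}_{\varepsilon-\eta}(h)\le\mathrm{AR}^*_\varepsilon+o(1). \tag{5}
$$
Take any subsequence, with arbitrary tasks and predictors $f$. It suffices to find $h\in\mathcal H_\Lambda$ such that $\mathrm{FR}_{\varepsilon-\eta}(h)\le\mathrm{AR}_\varepsilon(f)+o(1)$ along a further subsequence.

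We have $f_{t'}(x')\ge f_t(x)$ whenever $t'-t\ge\|x'-x\|$. Indeed, the two balls are nested when $t$ and $t'$ have the same sign, and they intersect otherwise. The average
$$
u(t,x)=\frac1{2\eta}\int_{t-\eta}^{t+\eta}f_s(x)\,ds
$$
inherits this monotonicity and is $(1/\eta)$-Lipschitz in $t$. It is therefore Lipschitz in $x$ as well, and
$$
\|\nabla u\|\le\partial_tu\le1/\eta\ \text{ a.e.},\qquad u(\varepsilon-\eta,\cdot)\le f_\varepsilon,\qquad u(\eta-\varepsilon,\cdot)\ge f_{-\varepsilon}. \tag{6}
$$
Apply Lemma 2(b) at all rational $t$, pass to a diagonal subsequence, and extend by continuity in $t$. We obtain a function $\bar u(t,z)\in[-1,1]$ that is $(1/\eta)$-Lipschitz in $t$ and satisfies
$$
\mathbb E[u(t,x)\mid\phi]-\bar u(t,\phi)\to0\quad\text{in }L^1\text{ for every }t. \tag{7}
$$

We now use closedness to pass the gradient inequality in (6) to $\bar u$. For $V\in C_c^\infty(\mathbb R^k;\mathbb R^k)$, put $X=\sum_iV_i(\phi)\nabla\phi_i$. Up to an error tending to zero in $L^1$,
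$$
\operatorname{div}_\mu X=\Big(\sum_{i,j}A_{ij}\partial_jV_i+\sum_ib_iV_i\Big)(\phi).
$$
The left side has mean zero for every $V$, so $b\nu=\operatorname{div}(A\nu)$. The right side thus equals $(\nu^{-1}\operatorname{div}(\nu AV))(\phi)$. Choose $V=A^{-1}e\,\varrho/\nu$, where $e\in\mathbb R^k$ and $0\le\varrho\in C_c^\infty(\mathbb R^k)$. Since $\|X\|^2=V^\top\Gamma V$, we get
$$
\operatorname{div}_\mu X-\frac{\partial_e\varrho}{\nu}(\phi)\to0,\qquad \|X\|-|e|_\phi\,\frac{\varrho}{\nu}(\phi)\to0\qquad\text{in }L^1 .
$$
For $0\le\zeta\in C_c^\infty(\mathbb R)$, (1) and (6) give
$$
\Big|\int\zeta(t)\,\mathbb E[u\operatorname{div}_\mu X]\,dt\Big|\le\int\zeta(t)\,\mathbb E\big[\partial_tu\,\|X\|\big]\,dt .
$$
Substitute the two approximations, integrate by parts in $t$ on the right, and let $n\to\infty$ using (7). The result is
$$
\Big|\iint\bar u\,\zeta\,\partial_e\varrho\,dz\,dt\Big|\le\iint\partial_t\bar u\;|e|_z\,\zeta\varrho\,dz\,dt .
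$$
So $\bar u$ has a jointly Lipschitz version, with $|\partial_e\bar u|\le|e|_z\,\partial_t\bar u$ almost everywhere.

Along a fixed path $t\mapsto(t,z(t))$ on which $z$ has Riemannian speed bounded by a constant less than one, all sufficiently fine mollifications of $\bar u$ are nondecreasing. By continuity,
$$
\bar u(t',z')\ge\bar u(t,z)\quad\text{whenever }t'-t\ge\operatorname{dist}(z,z').
$$
Set $h=\bar u(0,\cdot)\in\mathcal H_\Lambda$ and $r=\varepsilon-\eta$. Then $h_r\le\bar u(r,\cdot)$ and $h_{-r}\ge\bar u(-r,\cdot)$, so
$$
\begin{aligned}
\mathrm{FR}_r(h)&\le\mathbb E\max\big(\bar u(r,\phi)-y,\ y-\bar u(-r,\phi)\big)^2\\
&\le\mathbb E\max\big(u(r,x)-y,\ y-u(-r,x)\big)^2+o(1)\\
&\le\mathrm{AR}_\varepsilon(f)+o(1).
\end{aligned}
$$
The second line uses (7) and Jensen's inequality given $(\phi,y)$, since $\mathbb E[u\mid\phi,y]=\mathbb E[u\mid\phi]$ for a task. The third uses (6). This proves (5).

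Finally, choose $\eta$ with $16\,\omega(\eta)<\alpha$. Since $\mathrm{FR}$ is monotone in the budget, (3)–(5) give both assertions. ∎

### 3.1 Rigidity of the Multi-Index Model

For a single fixed problem, the criterion gives a converse to the theorem of [MJE24].

**Theorem 4.** *Fix $d$, $\mu$ and $\phi$. Suppose $\phi$ and $L\phi$ are tame and $\Gamma\succeq c_0I$ everywhere. The following are equivalent.*

1. *$\mathrm{Gap}_\varepsilon=0$ for every budget and every task.*
2. *$\phi(x)=\Theta(Ux)$, where $\Theta$ is a diffeomorphism of $\mathbb R^k$, $U$ has orthonormal rows, and $Ux$ is independent of $(I-U^\top U)x$.*

The proof is in Appendix C. Nondegeneracy is needed: under Gaussian inputs, $\|x\|^2$ is robustly sufficient by averaging over rotations.

One might expect the central limit theorem to substitute for independence in high dimensions. It does not.

**Corollary 5.** *Let $x$ have i.i.d. coordinates with a fixed smooth density $e^{-V}$, mean zero, variance one and all moments finite. Suppose $V^{(j)}$ is bounded for each $j\ge2$. Let $\phi=\langle w,x\rangle$, with $\|w\|=1$ and $\max_i|w_i|\to0$. Then $\phi$ is robustly sufficient if and only if the coordinates are Gaussian.*

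**Proof.** Here $\Gamma=1$ and $L\phi=-\sum_iw_iV'(x_i)$. Both $\phi$ and $L\phi$ are normalized sums of independent centered variables and have bounded derivatives, so they are tame. Their limit is jointly Gaussian, and Assumption 1 holds. Since $\mathbb E[x_1V'(x_1)]=1$, we have
$$
\operatorname{Var}(L_\infty\mid Z)=\mathbb E[V'(x_1)^2]-1=\mathbb E\big(V'(x_1)-x_1\big)^2 .
$$
This vanishes exactly for the standard Gaussian. ∎

## 4 Robust Learning with Nonlinear Features

From now on, $x\sim\mathcal N(0,I_d)$. The rigidity of Theorem 4 does not survive in high dimensions, where closed representations are plentiful enough to describe every polynomial feature. The results of this section are proved in Appendix D.

**Theorem 6.** *For all $k,m\ge1$ and $\varepsilon,\alpha>0$, there is $K$ with the following property in every dimension $d$. Let $\phi:\mathbb R^d\to\mathbb R^k$ be any polynomial map of degree at most $m$ with $\|\phi\|_2\le1$. Let $y=g(\phi(x),\xi)\in[-1,1]$, where $\xi$ is independent of $x$ and $g$ is $1$-Lipschitz in its first argument. Then there are a polynomial map $\tilde\phi:\mathbb R^d\to\mathbb R^K$ of degree at most $m$ and a head $h\in\mathcal H_K$ such that*
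$$
\mathrm{AR}_\varepsilon(h\circ\tilde\phi)\le\mathrm{AR}^*_\varepsilon+\alpha .
$$

The case $m=1$ is the Gaussian multi-index model. For every $m$, the degree stays fixed as $\alpha\to0$, so the representation has $O(d^m)$ coefficients at any fixed accuracy.

### 4.1 Asymptotically Gaussian Features

The robust representation is explicit for the type of feature studied in the theory of three-layer networks. Write $F^{(j)}$ for the Hermite component of degree $j$ of a function $F$.

**Assumption 2.** We have $\phi=\sum_{j=1}^m\phi^{(j)}$ with $m$ fixed. The covariance of $\phi^{(j)}$ converges to $C_j$, with $\sum_jC_j=I$. The fourth cumulant of every coordinate of every $\phi^{(j)}$ tends to zero.

Examples include quadratic features $x^\top Mx-\operatorname{tr}M$ with $\|M\|=o(\|M\|_{\mathrm F})$, and normalized sums of many independent polynomials of comparable variance.

**Corollary 7.** *Under Assumption 2, $\phi$ is robustly sufficient if and only if $C_iC_j=0$ for all $i\ne j$. If all features have pure Hermite degree $m$, the feature-space attack in Theorem 1 is the Euclidean attack of radius $\varepsilon\sqrt m$.*

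**Remark.** Mixing degrees can cost almost everything. Let $\phi=\sqrt{1-\tau^2}\,x_1+\tau F$, where $F$ has pure degree $m\ge2$, unit variance and vanishing fourth cumulant. Let $y=\operatorname{sign}\phi$. The predictor $\operatorname{sign}x_1$ has adversarial risk $O(\varepsilon+\tau)+o(1)$.

On the other hand, $\|\nabla\phi\|^2=A+o(1)$ throughout a typical attack ball, where $A=1+\tau^2(m-1)$. By following the gradient, the adversary can move $\phi$ to zero whenever $|\phi|<\varepsilon\sqrt A-o(1)$. The labels are asymptotically balanced on this event, so every head has risk at least $\mathbb P(|Z|<\varepsilon\sqrt A)-o(1)$. For large $m$, this is close to $1$, the risk of the zero predictor.

### 4.2 Learning Procedure and Guarantee

As in [MJE24], we treat standard feature learning as an oracle. For instance, [WNL24] learn a class of single features of degree $m$, up to scale, with a three-layer network and roughly $d^m$ samples.

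> **Algorithm 1: Robust learning from standard nonlinear features.**
>
> **Phase 1: Standard feature learning.** Obtain an estimate $\hat\phi$ of $\phi$.
>
> **Phase 2: Splitting by degree.** Form $\hat\Phi=(\hat\phi^{(1)},\dots,\hat\phi^{(m)})\in\mathbb R^{km}$ and the block diagonal matrix $\hat A$ with blocks $j\operatorname{Cov}(\hat\phi^{(j)})$.
>
> **Phase 3: Robust head.** With $S$ fresh samples, return $\hat h\circ\hat\Phi$, where
> $$\hat h\in\arg\min_{h\in\mathcal H_\Lambda}\ \frac1S\sum_{i=1}^S\max_{\|e\|\le\varepsilon}\Big(h\big(\hat\Phi(x_i)+\hat A^{1/2}e\big)-y_i\Big)^2 .$$

**Theorem 8.** *Suppose Assumption 2 holds and $\|\hat\phi-\phi\|_2\to0$. For all $\varepsilon,\alpha>0$ there are $\Lambda$ and $S$, depending only on $\varepsilon,\alpha,k,m$ and $(C_j)$, such that the following holds. For all large $n$ and every task, with probability at least $1-\alpha$,*
$$
\mathrm{AR}_\varepsilon(\hat h\circ\hat\Phi)\le\mathrm{AR}^*_\varepsilon+\alpha .
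$$

The estimate $\hat\phi$ need not be polynomial or robust. Phase 2 uses no labels, and Phase 3 is a problem in $km$ dimensions. No adversarial example in $\mathbb R^d$ is ever computed.

## 5 Conclusion

Under our regularity assumptions, standard features support optimal $\ell_2$-robust prediction exactly when they are closed under the diffusion associated with the input distribution. In fixed dimension this singles out multi-index models with independent irrelevant coordinates. In high dimensions it extends the reduction from robust to standard learning to nonlinear features. Several questions remain.

- Our upper bounds use compactness. They are dimension-free but not explicit, and the best dependence of $K$ and $S$ on the accuracy is open.
- Theorem 4 excludes critical points. A classification that allows them must include invariants of compact symmetry groups.
- For other attack norms, the first variation of the robustness penalty involves an anisotropic curvature. We do not know the corresponding dimension-free criterion.

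## Appendix A: Regularity in Feature Space

**Proof of Lemma 2.** Put $\kappa=c_0^k$. Let $\chi\in[0,1]$ be a smooth function of $\det\Gamma$ that vanishes for $\det\Gamma\le\kappa/4$ and equals one for $\det\Gamma\ge\kappa/2$. Then $\chi=1$ with probability $1-o(1)$.

Multiplying the adjugate of $\Gamma$ by a smooth truncation of $1/\det\Gamma$ gives a tame matrix $M$ that equals $\Gamma^{-1}$ near the support of $\chi$. Let $X_i=\sum_jM_{ij}\nabla\phi_j$. If $F$ is supported in $\operatorname{supp}\chi$, and $h$ is smooth and bounded with bounded gradient, then (1) gives
$$
\mathbb E[F\,\partial_ih(\phi)]=-\mathbb E[\operatorname{div}_\mu(FX_i)\,h(\phi)]. \tag{8}
$$
If $F$ is tame, then $\operatorname{div}_\mu(FX_i)$ is tame and supported in $\operatorname{supp}\chi$, so (8) can be iterated.

Let $\rho_F$ be the image under $\phi$ of the signed measure $F\chi\,d\mu$. For tame $F$, iterating (8) with complex exponentials shows that the Fourier transform of $\rho_F$ decays faster than every power, uniformly in $n$. Hence $\rho_F$ has a density whose derivatives of each order are uniformly bounded. Along a subsequence, this density converges locally uniformly to a smooth function.

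(a) By convergence in law, every such limit of $\rho_1$ equals $\nu$. Scheffé's lemma and $\mathbb E(1-\chi)\to0$ give convergence in total variation. If $F$ is an entry of $\Gamma$ or $L\phi$, uniform integrability identifies the limit of $\rho_F$ as $\nu$ times the corresponding conditional expectation. That conditional expectation is smooth because $\nu>0$.

(b) One application of (8) to $F\chi$ bounds the total variation of $\nabla\rho_F$ uniformly in $n$. By compactness in $BV$ and tightness, a subsequence converges in $L^1$ to $a\nu$ for some bounded $a$. The $L^1$ norm in the statement is the total variation norm of the difference between the images of $F\,d\mu$ and $a(\phi)\,d\mu$. Both images tend to $a\nu$ in that norm.

(c) The function $a_n=\rho_F/\rho_1$ minimizes $\mathbb E[\chi(F-a(\phi))^2]$ over $a$. The minimum is at most $\mathbb E\operatorname{Var}(F\mid\phi)$, which tends to zero. Along a subsequence, $a_n$ converges locally uniformly to a smooth function. Tightness of $\phi$ completes the argument.

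(d) For $\zeta\in C_c^\infty(\mathbb R^k)$, the function $\tilde F=\zeta(\phi)(F-a(\phi))$ is tame and tends to zero in $L^2$. Put $J=\langle\nabla\tilde F,\nabla\phi_i\rangle$. By (1),
$$
\mathbb EJ^2=-\mathbb E[\tilde F\operatorname{div}_\mu(J\nabla\phi_i)]\le C\|\tilde F\|_2\to0 .
$$
Now take $\zeta$ equal to one on an arbitrarily large ball. ∎

**Proof of Lemma 3.** Take $\eta_j\to0$ and arbitrary sets $E_j$. Since $A\succeq c_0I$, the functions $r_j=\min(\operatorname{dist}(\cdot,E_j),2\varepsilon)$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a Lipschitz function $r$. Fatou's lemma gives
$$
\limsup_j\nu\{|r_j-\varepsilon|\le\eta_j\}\le\nu\{r=\varepsilon\}.
$$
Suppose $r(z)=\varepsilon$, and let $s<\varepsilon$ be so small that the closed $\operatorname{dist}$-ball of radius $s$ around $z$ is compact. Follow nearly shortest paths from $z$ to $E_j$ for length $s$, and take a limit point $z'$ of the endpoints. Then $\operatorname{dist}(z,z')\le s$ and $r(z')\le\varepsilon-s$. So $r$ cannot have derivative zero at $z$.

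A Lipschitz function has derivative zero almost everywhere on each of its level sets. Therefore $\nu\{r=\varepsilon\}=0$. ∎

## Appendix B: Necessity of Closedness

Fix one of the tasks (2), and put $\psi=\phi_i+\phi_j$ and $G=\tanh(\psi+\beta)$. The open set $\Omega=\{\|\nabla\psi\|^2>c_0\}$ has probability $1-o(1)$. Choose a smooth $\theta\ge0$ with bounded derivatives such that $\theta(s)\le s^{-1/2}$ for $s>0$, with equality for $s\ge c_0$. Define
$$
Y=\theta(\|\nabla\psi\|^2)\nabla\psi,\qquad NF=\langle Y,\nabla F\rangle,\qquad DF=\operatorname{div}_\mu(FY).
$$
Then $\|Y\|\le1$, and $Y=\nabla\psi/\|\nabla\psi\|$ on $\Omega$. Both operators preserve tameness, and $N$ is the adjoint of $-D$. Set
$$
\tilde v=D1-G\,N\psi,\qquad v=(1-G^2)\,\tilde v=D1-G\,DG .
$$
On $\Omega$, the function $D1$ is the weighted mean curvature of the level sets of $\psi$.

**Proposition 9.** *For $\varepsilon\le1$, with $C$ independent of $n$ and $\varepsilon$,*
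$$
\mathrm{Gap}_\varepsilon\ge\tfrac14\varepsilon^2\,\mathbb E\operatorname{Var}(v\mid\phi)-C\varepsilon^3-o(1).
$$

**Proof.** In this proof, $O(\varepsilon^j)$ denotes a random variable whose $L^q$ norm is at most $C_q\varepsilon^j$ for every $q$, uniformly in $n$. For $y=\pm1$, let
$$
\pi_y=\frac{1+yG}2,\qquad w_y(s)=\pi_y+ys\,D\pi_y+\frac{s^2}2D^2\pi_y,\qquad Q(f)=\sum_{y=\pm1}\mathbb E\big[w_y(\varepsilon)(f-y)^2\big].
$$
The functional $Q$ is the second-order expansion of the risk under the attack that flows along $-yY$.

*Step 1: $\mathrm{AR}_\varepsilon(f)\ge Q(f)-C\varepsilon^3$ for every predictor.* First let $f$ be Lipschitz. Fix $y$ and put
$$
u(t,x)=\sup_{\|\delta\|\le t}(f(x+\delta)-y)^2,\qquad W(t,x)=\max\big(w_y(\varepsilon-t),0\big).
$$
Then $0\le u\le4$, and $\partial_tu\ge\|\nabla u\|\ge-yNu$ almost everywhere. Direct differentiation gives
$$
\partial_tW+yDW=\mathbf 1_{\{W>0\}}\,y\,\frac{(\varepsilon-t)^2}2\,D^3\pi_y\quad\text{a.e.}
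$$
By (1),
$$
\frac d{dt}\mathbb E[Wu]\ge\mathbb E\big[u(\partial_tW+yDW)\big]\ge-C\varepsilon^2 .
$$
Integrate over $[0,\varepsilon]$ and sum over $y$. Since $W(\varepsilon,\cdot)=\pi_y$ and $W(0,\cdot)\ge w_y(\varepsilon)$, this gives the claim.

For Borel $f$, a mollification at radius $\rho$ has risk at most $\mathrm{AR}_\varepsilon(f)$ at budget $\varepsilon-\rho$. Apply the claim to it and let $\rho\to0$ with $n$ fixed.

*Step 2: the bound is attained by $f^\circ=\tanh\Psi$, where $\Psi=\psi+\beta+\varepsilon\tilde v$.* The loss $(\tanh\Psi-y)^2$ is decreasing in $y\Psi$. Uniformly over $\|e\|\le1$,
$$
-y\Psi(x+\varepsilon e)=-y\Psi(x)-y\varepsilon\langle\nabla\psi,e\rangle+\varepsilon^2q(e)+O(\varepsilon^3).
$$
Here $q(e)=-y\langle\nabla\tilde v,e\rangle-\frac y2\nabla^2\psi[e,e]$ has Lipschitz constant $B=O(1)$ on the unit ball.

Work on $\Omega$, and let $e_0=-yY$. We have $1-\langle e,e_0\rangle\ge\|e-e_0\|^2/2$. So, up to $O(\varepsilon^3)$, the maximum over $e$ exceeds the value at $e_0$ by at most
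$$
\sup_{r\ge0}\big(\varepsilon^2Br-\tfrac12\varepsilon\sqrt{c_0}\,r^2\big)=O(\varepsilon^3).
$$
On $\Omega$ we also have $N^2\psi=\nabla^2\psi[Y,Y]$. The worst-case value of $\Psi$ is therefore $(1-y\varepsilon N+\frac12\varepsilon^2N^2)\Psi+O(\varepsilon^3)$. By Taylor expansion and the chain rule,
$$
\sup_{\|\delta\|\le\varepsilon}(f^\circ(x+\delta)-y)^2=\Big(1-y\varepsilon N+\frac{\varepsilon^2}2N^2\Big)(f^\circ-y)^2+O(\varepsilon^3)\quad\text{on }\Omega .
$$
Both sides have bounded second moments, so the complement of $\Omega$ contributes $o(1)$ in expectation. Multiply by $\pi_y$, integrate by parts and sum over $y$. This gives
$$
\mathrm{AR}_\varepsilon(f^\circ)\le Q(f^\circ)+C\varepsilon^3+o(1).
$$

*Step 3: quadratic growth.* Put $W_0=\sum_yw_y(\varepsilon)$ and $W_1=\sum_yyw_y(\varepsilon)$. Then
$$
W_0=1+\varepsilon DG+O(\varepsilon^2),\qquad W_1=G+\varepsilon D1+O(\varepsilon^2),\qquad f^\circ=G+\varepsilon v+O(\varepsilon^2).
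$$
By the choice of $v$, we have $W_0f^\circ-W_1=O(\varepsilon^2)$. Also, $\mathbb E(\frac12-W_0)_+\le4\,\mathbb E|W_0-1|^3\le C\varepsilon^3$. Hence, for $|f|\le1$,
$$
\begin{aligned}
Q(f)-Q(f^\circ)&=\mathbb E[W_0(f-f^\circ)^2]+2\,\mathbb E[(W_0f^\circ-W_1)(f-f^\circ)]\\
&\ge\tfrac14\|f-f^\circ\|_2^2-C\varepsilon^3 .
\end{aligned}
$$
If $f=h\circ\phi$, then $f-G$ is a function of $\phi$, and so
$$
\|f-f^\circ\|_2\ge\varepsilon\big(\mathbb E\operatorname{Var}(v\mid\phi)\big)^{1/2}-C\varepsilon^2 .
$$
Combine the three steps with $\mathrm{AR}^*_\varepsilon\le\mathrm{AR}_\varepsilon(f^\circ)$. ∎

**Proof of Theorem 1(ii).** By Proposition 9, it suffices to show that the maximum of $\mathbb E\operatorname{Var}(v\mid\phi)$ over the tasks (2) has a positive lower limit. Suppose instead that it tends to zero along a subsequence.

Call $F$ *basic* if $F-a(\phi)\to0$ in probability for some smooth $a$. Since $\phi$ is tight, basic functions are stable under sums, products, and division by nonvanishing smooth functions of $\phi$. By Lemma 2(c), along a further subsequence every $v$ is basic, and hence so is every $\tilde v$.

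Fix $\psi$, and use subscripts for $\beta=0,1$. Since $G_1>G_0$ everywhere, both
$$
N\psi=\frac{\tilde v_0-\tilde v_1}{G_1-G_0}\qquad\text{and}\qquad D1=\tilde v_0+G_0N\psi
$$
are basic. On $\Omega$ we have $\|\nabla\psi\|^2=(N\psi)^2$. By polarization over $\psi=\phi_i+\phi_j$, all entries of $\Gamma$ are basic.

Lemma 2(d), applied to $F=N\psi$, now shows that $N^2\psi$ is basic. Finally, on $\Omega$,
$$
L\psi=D(N\psi)=N^2\psi+(N\psi)\,D1 .
$$
So $L\phi$ is basic as well. Passing to the limit in law shows that $\phi$ is closed, a contradiction. ∎

## Appendix C: Proof of Theorem 4

We use the following theorem of Gromoll and Walschap [GW01], whose proof was completed in [SW20].

> *Consider a Riemannian submersion with connected fibers from Euclidean $\mathbb R^d$ onto a $k$-dimensional manifold. After a rigid motion, its fibers are the orbits of the action $s\cdot(a,w)=(a+s,R(s)w)$ of $\mathbb R^{d-k}$ on $\mathbb R^{d-k}\times\mathbb R^k$, for some Lie group homomorphism $R:\mathbb R^{d-k}\to SO(k)$.*

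*Theorem 1 applies.* The fields $X_i=\sum_j(\Gamma^{-1})_{ij}\nabla\phi_j$ are bounded, so their linear combinations have complete flows. The time-one flow of $\sum_iz_iX_i$ shifts $\phi$ by $z$. Thus $\phi$ is onto, and $\mathbb R^d$ is diffeomorphic to the product of $\mathbb R^k$ with any fiber. In particular, the fibers are connected.

The Fourier argument of Appendix A, with $\chi=1$, shows that $\phi(x)$ has a smooth density. This density is positive because $\phi$ is a surjective submersion and $p>0$. So Assumption 1 holds for the constant sequence. By Theorem 1, statement 1 is equivalent to $\Gamma=A(\phi)$ and $L\phi=b(\phi)$ for smooth $A$ and $b$.

Under statement 2, the density $p$ factorizes, and these identities follow from the chain rule.

*Closedness implies statement 2.* The identity $\Gamma=A(\phi)$ says that $\phi$ is a Riemannian submersion onto $(\mathbb R^k,A^{-1})$. Apply the theorem above, and write $R(s)=\exp(\sum_is_iB_i)$ with commuting skew-symmetric matrices $B_i$. The map
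$$
z(a,w)=R(a)^{-1}w
$$
is a submersion with the same fibers as $\phi$. Hence $\phi=\Theta(z)$ for a diffeomorphism $\Theta$. By the chain rule, $Lz$ is a function of $z$.

The change of variables $(a,w)\mapsto(a,z)$ preserves volume. Writing $\log p=\lambda(a,z)$, we compute
$$
Lz=\sum_iB_i^2z+\nabla_z\lambda-\sum_i\big(\partial_{a_i}\lambda-\langle\nabla_z\lambda,B_iz\rangle\big)B_iz . \tag{9}
$$
Take the inner product with $z$. Since $\langle B_iz,z\rangle=0$, the radial derivative $\langle z,\nabla_z\lambda\rangle$ does not depend on $a$. Integrating along rays from $z=0$ gives
$$
\lambda(a,z)=\lambda_1(a)+\lambda_2(z).
$$
Substituting into (9), we find that the matrix $\sum_i\partial_i\lambda_1(a)B_i$ does not depend on $a$.

If some $B_i$ were nonzero, one entry of this matrix would be a directional derivative of $\lambda_1$ in a nonzero direction. That derivative would be constant, which contradicts the integrability of $e^{\lambda_1}$. Therefore all $B_i$ vanish, $z=w$, and $p(a,w)=e^{\lambda_1(a)}e^{\lambda_2(w)}$. This is statement 2. ∎

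## Appendix D: Proofs for Polynomial Features

We use two standard facts.

First, let $F$ be a polynomial of degree at most $m$. Its Hermite expansion gives $\mathbb E\|\nabla^jF\|_{\mathrm F}^2\le m^j\|F\|_2^2$. Gaussian hypercontractivity and the finite Taylor expansion of $F$ then give
$$
\Big(\mathbb E\sup_{\|\delta\|\le R}\|\nabla^jF(x+\delta)\|^q\Big)^{1/q}\le C_{m,q,R}\,\|F\|_2\qquad\text{for all }j\ge0 . \tag{10}
$$
In particular, $L^2$-bounded polynomials of bounded degree are tame.

Second, we use the fourth moment theorem in the following form [PT05, NO08], [NP12, Chapters 5–6].

> *Consider finitely many sequences of polynomials, each of a fixed pure Hermite degree, whose covariance matrix converges. If each fourth cumulant tends to zero, then the vector converges in law to a Gaussian, and all inner products of their gradients converge in $L^2$ to constants. For a sequence of degree $j$ with symmetric coefficient tensors $T$, the fourth cumulant tends to zero if and only if $\|T_r^\top T_r\|_{\mathrm F}\to0$ for $1\le r<j$. Here $T_r$ is the $d^r\times d^{j-r}$ flattening of $T$.*

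**Proof of Corollary 7.** The components $\phi^{(j)}$ converge jointly to independent vectors $Z_j\sim\mathcal N(0,C_j)$. Since $L\phi^{(j)}=-j\phi^{(j)}$,
$$
Z=\sum_jZ_j,\qquad L_\infty=-\sum_jjZ_j,\qquad \Gamma_\infty=A:=\sum_jjC_j\succeq I .
$$
Applying (10) to the entries of $\Gamma-A$ verifies Assumption 1(c), so Theorem 1 applies.

By Gaussian conditioning, $\mathbb E[L_\infty\mid Z]=-AZ$. Closedness therefore means $\sum_j(A-jI)Z_j=0$. By independence, this is equivalent to $AC_j=jC_j$ for every $j$.

If these identities hold, the ranges of the $C_j$ lie in different eigenspaces of $A$, so $C_iC_j=0$ for $i\ne j$. Conversely, this orthogonality and $\sum_jC_j=I$ give $C_j^2=C_j$, and hence $AC_j=jC_j$. For pure degree $m$, we have $A=mI$. ∎

**Proof of Theorem 8.** Let $\Phi=(\phi^{(1)},\dots,\phi^{(m)})$, and let $P$ be the orthogonal projection onto $\mathcal V=\bigoplus_j\operatorname{range}C_j$. Then $\Phi-P\Phi\to0$ in $L^2$. Let $\Sigma:\mathbb R^{km}\to\mathbb R^k$ add the $m$ blocks. It has the right inverse $Jz=(C_1z,\dots,C_mz)\in\mathcal V$. Define
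$$
\Phi^\circ=P\Phi+J(\phi-\Sigma P\Phi).
$$
This representation takes values in $\mathcal V$ and satisfies $\Phi^\circ-\Phi\to0$ in $L^2$. Since $\Sigma\Phi^\circ=\phi$, every task for $\phi$ is a task for $\Phi^\circ$.

By (10) and the fourth moment theorem, $\Phi^\circ$ satisfies Assumption 1 on $\mathcal V$. It is closed: the limit of $L\Phi^\circ$ is $(-jZ_j)_j$, and the limit of its Gram matrix is the constant block diagonal matrix $A^\circ$ with blocks $jC_j$. Its feature-space attack is $z\mapsto z+(A^\circ)^{1/2}e$ with $\|e\|\le\varepsilon$. Apply Theorem 1(i) with tolerance $\alpha/4$ to obtain $\Lambda$. Heads on $\mathcal V$ extend to $\mathbb R^{km}$ by composition with $P$.

Hermite projections are contractions, so $\hat\Phi-\Phi^\circ\to0$ in $L^2$ and $\hat A\to A^\circ$. By (10), the first convergence also holds after taking the supremum over the attack ball. Consequently, uniformly over $h\in\mathcal H_\Lambda$:

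- the population objective of Phase 3 equals $\mathrm{FR}_\varepsilon(h)+o(1)$;
- $\mathrm{AR}_\varepsilon(h\circ\hat\Phi)=\mathrm{AR}_\varepsilon(h\circ\Phi^\circ)+o(1)$.

The losses in Phase 3 are bounded by $4$ and are $4(\Lambda+1)$-Lipschitz in $(\hat\Phi,y)\in\mathbb R^{km+1}$. For large $n$, this vector has second moment at most $k+2$. Restrict to a large ball, cover the bounded Lipschitz functions on it by a finite net, and apply Hoeffding's inequality. This gives $S=S(k,m,\Lambda,\alpha)$ for which the empirical and population objectives differ by at most $\alpha/8$, uniformly in $h$, with probability at least $1-\alpha$. On that event, the excess adversarial risk is at most $3\alpha/4+o(1)$. ∎

For Theorem 6 we need a qualitative form of the decompositions in [DS14, HMP24]. We include a proof.

**Lemma 10.** *Let $\phi$ be an $L^2$-bounded sequence of polynomial maps into $\mathbb R^k$ of degree at most $m$, and let $\eta>0$. Along a subsequence, there are a representation $\tilde\phi$ and a fixed polynomial map $H$ such that $\|\phi-H(\tilde\phi)\|_2\le\eta$. Moreover, $\tilde\phi$ satisfies Assumption 2, and each of its coordinates has a pure degree at most $m$.*

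**Proof.** Take limits along a nonprincipal ultrafilter. Let $\mathcal W_j$ be the Hilbert space of $L^2$-bounded sequences of pure degree $j$, modulo null sequences. Let $\mathcal R_j\subset\mathcal W_j$ be the closed span of the elements $(F'F'')^{(j)}$, where $F'\in\mathcal W_r$, $F''\in\mathcal W_{j-r}$ and $1\le r<j$. Let $\mathcal G_j$ be its orthogonal complement.

Let $F\in\mathcal G_j$ have coefficient tensors $T$. Orthogonality says that $\langle T,T'\otimes T''\rangle\to0$ for all Frobenius-bounded sequences of symmetric tensors $T',T''$ of orders $r$ and $j-r$. Since $T$ is symmetric, it follows that $\|T_r\|\to0$. Then $\|T_r^\top T_r\|_{\mathrm F}\le\|T_r\|\,\|T\|_{\mathrm F}\to0$, so the fourth cumulant of $F$ tends to zero.

We claim that each element of $\mathcal W_j$ is an $L^2$ limit of polynomials in elements of $\mathcal G_1,\dots,\mathcal G_j$, where the approximants have degree at most $j$ in $x$. We use induction on $j$. The claim is clear on $\mathcal G_j$, and $\mathcal G_1=\mathcal W_1$. For a generator of $\mathcal R_j$, write
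$$
(F'F'')^{(j)}=F'F''-\sum_{i<j}(F'F'')^{(i)} .
$$
The induction hypothesis covers $F'$, $F''$ and every nonconstant term of the sum, and the constant term converges. By hypercontractivity, the approximations of $F'$ and $F''$ also converge in $L^4$. Their products therefore approximate $F'F''$ in $L^2$, which proves the claim.

Approximate $\phi$ to within $\eta/2$ in this way. Only finitely many elements of each $\mathcal G_j$ occur. Let $\tilde\phi$ list orthonormal bases of their spans, using $x_1$ if the list is empty. The required properties involve finitely many limits along the ultrafilter, so they also hold along an ordinary subsequence. ∎

**Proof of Theorem 6.** Suppose no such $K$ exists. For each $n$, choose a model for which the conclusion fails with $K=n$. Apply Lemma 10 to this sequence with $\eta=\alpha/16$. By Corollary 7 and its proof, $\tilde\phi$ satisfies Assumption 1 and is closed.

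The label $y'=g(H(\tilde\phi),\xi)$ is a task for $\tilde\phi$, and $\mathbb E|y-y'|\le\eta$. Replacing $y$ by $y'$ changes the adversarial risk of every predictor by at most $4\eta$.

By Theorem 1(i), there is a fixed $\Lambda$ such that, for all large $n$ in the subsequence, some head in $\mathcal H_\Lambda$ has excess adversarial risk at most $\alpha/2$ for $y'$. Its excess adversarial risk for $y$ is at most $\alpha/2+8\eta=\alpha$. Once $n$ exceeds both $\Lambda$ and the number of coordinates of $\tilde\phi$, this contradicts the choice of the $n$th model. ∎
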